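\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{xspace}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered, ruled, vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\voila}{\texttt{VOILA}\xspace}
\newcommand{\svoila}{\texttt{S-VOILA}\xspace}
\newcommand{\runmin}{\texttt{RunMin}\xspace}
\newcommand{\capped}{\texttt{CappedBernoulli}\xspace}

\title{The Price of Streaming in Stratified Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stratified random sample (SRS) maintained over a data stream can be less accurate than one drawn from stored data. Nguyen, Shih, Srivastava, Tirthapura and Xu proved that with $r$ strata the variance can be worse by a factor of $\Omega(r)$, and stated that this is tight. We show that the worst-case factor is in fact \emph{unbounded}. To stay within any finite factor of the best offline sample of size $M$, a streaming algorithm must hold $r(M-1)$ elements, even if it is randomized and the data arrive in random order. With $rM$ elements it loses nothing. At equal memory, the factor $r$ is attained only in the limit of very large strata.

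We then determine how the price depends on the stream. Suppose that, after a warm-up, no stratum's standard deviation grows by more than a factor $\Delta$. For integer $\Delta<r$, the memory needed to match the offline variance is asymptotically $\frac{(\Delta+1)^2}{4\Delta}M$. For all other $\Delta$ we determine the coefficient of $M$ to within an additive $1$. With high probability, our algorithm matches the offline optimum at all times, whether or not some strata are bounded. It never exceeds its memory, and its samples are exactly uniform within strata.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Approximate query processing systems often answer aggregate queries from a stratified random sample (SRS). The data are divided into $r$ strata, and a uniform sample is drawn from each. The accuracy of the answer depends on how a budget of $M$ elements is divided among the strata. For stored data this question is well understood. Neyman allocation~\cite{Neyman} is optimal when every stratum is large enough to supply its share, and algorithms such as \voila~\cite{NSSTX} find the optimum when some strata are not.

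A stream is harder, because a discarded element cannot be recovered when its stratum later becomes important. Nguyen, Shih, Srivastava, Tirthapura and Xu~\cite{NSSTX} used this to prove that every streaming algorithm has, on some input, $\Omega(r)$ times the optimal variance. They also remarked that uniform allocation, which gives $M/r$ elements to each stratum, is always within a factor $r$. This would settle the problem up to a constant.

The remark holds if the finite population correction is left out of the variance, but not otherwise. Take $M=100$ and two strata of $90$ elements each, with standard deviations $1000$ and $1$. The allocation $(90,10)$ estimates the population sum with variance $720$, since the first stratum is known exactly. The uniform allocation $(50,50)$ has variance above $7.2\times 10^7$. Here $r=2$, and the ratio exceeds $10^5$.

This leaves two questions. What is the true worst case, over all streaming algorithms? And on which streams can an algorithm provably do better? We answer the first, and give a nearly exact answer to the second in terms of how much the standard deviations can grow.

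\subsection{Our Contributions}

\noindent{\bf -- An Unbounded Lower Bound:}
We improve the lower bound of~\cite{NSSTX} from $\Omega(r)$ to an arbitrarily large factor. The bound applies to randomized algorithms and to randomly ordered streams. It persists when the streaming algorithm has any memory below $r(M-1)$ while the offline algorithm has only $M$ (Theorem~\ref{thm:unbounded}). Memory $rM$ is enough to match the offline variance, so the optimal ratio falls from infinity to at most $1$ within a window of $r$ elements.

\smallskip
\noindent{\bf -- The Sharp Ratio for Large Strata:}
Suppose both algorithms have memory $M$, a multiple of $r$, and every stratum has at least $L>M$ elements. Then the optimal ratio lies between $\frac{r(L-1)-M}{L-M}$ and $\frac{rL-M}{L-M}$ (Theorem~\ref{thm:large}). It is at least $(r-1)M$ for $L=M+1$, and tends to exactly $r$ as $L\to\infty$.

\smallskip
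\noindent{\bf -- Matching Bounds under Bounded Drift:}
Say that a stream has \emph{drift} at most $\Delta$ if, after a warm-up, no stratum's standard deviation exceeds $\Delta$ times an earlier value. Decreases, arrival rates and the relative scales of the strata are unrestricted. Put
\begin{equation}
\label{eqn:kappa}
\kappa=\kappa(r,\Delta)=
\begin{cases}
\dfrac{(\Delta+1)^2}{4\Delta} & \text{if } 1\le\Delta\le r+1,\\[2ex]
1+r\left(\dfrac{\Delta-1}{\Delta-1+r}\right)^2 & \text{if } \Delta>r+1 .
\end{cases}
\end{equation}
Our algorithm \runmin uses memory $(1+\eps)\kappa M$ plus a term independent of $M$. With high probability, its variance is at most that of \voila on every prefix of such a stream (Theorem~\ref{thm:runmin}). The coefficient $\kappa$ is optimal for integer $\Delta<r$, and is always within an additive $1$ of optimal (Theorem~\ref{thm:drift-lb}, Observation~\ref{ob:gap}). For example, if standard deviations can at most double, the asymptotic price is $12.5\%$ more memory, for every $r\ge3$.

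\smallskip
\noindent{\bf -- Exact Uniformity under a Hard Memory Bound:}
\runmin must let the sample of a stratum grow. We show how to follow any non-increasing sequence of sampling rates so that the memory bound is never violated and the sample is exactly uniform within strata at every time (Theorem~\ref{thm:capped}).

\subsection{Related Work}
The closest work is~\cite{NSSTX} and its conference version~\cite{EDBT}. Besides the $\Omega(r)$ bound, they give a streaming algorithm, \svoila, whose guarantee concerns each eviction step separately. We know of no later improvement of their bound, and of no earlier streaming SRS algorithm with a guarantee like that of \runmin. Our lower bounds build on their idea of letting one late element raise the variance of one stratum.

Offline allocation with upper bounds on the sample sizes has a long history in survey sampling. See~\cite{WWW} for the recursive Neyman method, \cite{Wright} for integer allocations, and~\cite{SGH} for a linear-time algorithm. The constant $(\Delta+1)^2/(4\Delta)$ is that of Kantorovich's inequality~\cite{Kantorovich}, and it is the classical bound on the loss from an allocation that is off by bounded factors~\cite{Kish}. Lemma~\ref{lem:variance} extends that bound to bounded strata and to allocations with a uniform component. Blends of uniform and proportional allocation appear in~\cite{AGP}.

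Reservoir sampling~\cite{Vitter} maintains a uniform sample of fixed size. Enlarging a reservoir conflicts with uniformity unless the data can be read again~\cite{ALW,GLH}. Sampling at a decreasing rate is also standard~\cite{GM}, but several natural ways of bounding the size of such a sample destroy uniformity~\cite{BH,GHL}. Adaptive threshold sampling~\cite{Ting} and VarOpt~\cite{CDKLT} respect a memory bound and give unbiased estimates without requiring uniformity within strata. Our lower bounds concern SRS, and make no claim about other designs.

\section{Overview}
\subsection{Preliminaries}
A stream is a sequence of elements $e_1,e_2,\ldots$, each with a real value and a stratum in $\{1,\ldots,r\}$, where $r\ge2$. Elements with equal values are still distinct. The stream does not depend on the algorithm's random choices. At time $t$, stratum $i$ has $n_i(t)$ elements and standard deviation $\sigma_i(t)$. We use the divisor $n_i-1$ in $\sigma_i^2$, which makes Equation~\ref{eqn:var} exact, and set $\sigma_i=0$ if $n_i\le1$. We omit $t$ when it is clear, and write $n=\sum_i n_i$. Empty strata are left out of all variance formulas.

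If $s_i$ elements are drawn uniformly without replacement from stratum $i$, independently for each $i$, the stratified estimate of the population mean has variance~\cite[Theorem~5.3]{Cochran}
\begin{equation}
\label{eqn:var}
V(s)=\frac1{n^2}\sum_i n_i^2\sigma_i^2\left(\frac1{s_i}-\frac1{n_i}\right).
\end{equation}
A term with $s_i=0$ is read as $\infty$ if $\sigma_i>0$, and as $0$ otherwise. As in~\cite{NSSTX}, the benchmark is the optimum computed by \voila:
\[
V^*=\inf\Big\{V(s)\;\Big|\; s_i\in(0,n_i] \text{ real},\ \sum_i s_i\le M\Big\}.
\]
Stratum $i$ is \emph{abundant} if $n_i\ge Mn_i\sigma_i/\sum_j n_j\sigma_j$, and \emph{bounded} otherwise.

The \emph{size vector} of a set lists its number of elements in each stratum. A random subset of $\{e_1,\ldots,e_t\}$ is \emph{symmetric} if any two sets with the same size vector are equally likely. Equivalently, given its size vector, it consists of independent uniform samples from the strata.

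\begin{definition}
\label{def:alg}
A \emph{streaming SRS algorithm with memory $K$} is a randomized online algorithm that holds sets $H_0=\emptyset$ and $H_t\subseteq H_{t-1}\cup\{e_t\}$, always with $|H_t|\le K$. At each time $t$ it reports a symmetric sample $S_t\subseteq H_t$. Its variance is the random variable $V=V(s)$, where $s$ is the size vector of $S_t$.
\end{definition}

In the lower bounds the algorithm may keep unlimited statistics about the stream. Our algorithm keeps $O(r)$ numbers between arrivals, and assumes exact real arithmetic.

\begin{definition}
Let $\Delta\ge1$, and let $\ell\ge2$ be an integer. A stream has \emph{drift at most $\Delta$ after warm-up $\ell$} if $\sigma_i(t')\le\Delta\,\sigma_i(t)$ for every stratum $i$ and all times $t\le t'$ with $n_i(t)\ge\ell$.
\end{definition}

A warm-up is needed because every $\sigma_i$ starts at zero. Throughout, we write $d=\Delta-1$.

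\subsection{Solution Overview}
The probability that a given element is in memory can only fall with time. We therefore look for target sizes $a_i$ whose sampling rates $a_i/n_i$ never increase. The offline optimum lacks this property, since a rate rises when $\sigma_i$ does. In Section~\ref{sec:alloc} we replace $\sigma_i$ by its running minimum. This makes the rates monotone, and we show that it costs a factor of at most $\kappa$ in memory.

Monotone rates can be followed by Bernoulli sampling, but a Bernoulli sample occasionally overflows. Discarding it on overflow leaves some later samples slightly less likely than others with the same size vector. In Section~\ref{sec:capped} we restore the missing probability from a rarely used second mode of the algorithm. A rare correction branch is a familiar device in exact sampling; the difficulty here is that the correction can use only elements still in memory.

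Section~\ref{sec:streaming} proves the lower bounds, which can be read independently, and then combines the two tools into \runmin.

\section{Allocation with Non-Increasing Sampling Rates}
\label{sec:alloc}
The allocation has two parameters $\alpha,\beta\ge0$. Each stratum gets a fixed share $\ell+\alpha M$. A further $(1+\beta)M$ is divided by capped Neyman allocation, computed from the running minima
\[
\hat\sigma_i(t)=\min\{\sigma_i(u)\mid u\le t,\ n_i(u)\ge\ell\}.
\]
We set $\hat\sigma_i(t)=0$ while $n_i(t)<\ell$. Algorithm~\ref{algo:alloc} gives the details. In this section $M$ may be any positive real.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Target sample sizes}
\label{algo:alloc}
\KwIn{$n_i$ and $\hat\sigma_i$ for each stratum; parameters $M,\ell,\alpha,\beta$.}
$w_i\gets n_i\hat\sigma_i$ for each $i$\;
$\tau\gets\inf\{x>0\mid\sum_i\min(n_i,w_i/x)\le(1+\beta)M\}$\;
$b_i\gets\min(n_i,w_i/\tau)$ for each $i$, reading $0/0$ as $0$ and $w/0$ as $\infty$ for $w>0$\;
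\Return{$a_i=\min(n_i,\ \ell+\alpha M+b_i)$ for each $i$}
\end{algorithm}

The threshold $\tau$ can be found in $O(r\log r)$ time by sorting the $\hat\sigma_i$. By continuity, $\sum_i b_i\le(1+\beta)M$, with equality when $\tau>0$. Hence
\begin{equation}
\label{eqn:total}
\sum_i a_i\le(1+\beta+r\alpha)M+r\ell .
\end{equation}

\begin{lemma}
\label{lem:monotone}
On every stream, the rate $a_i/n_i$ of a nonempty stratum is non-increasing in time.
\end{lemma}
\begin{proof}
The sum of squared deviations $Q_i=\min_x\sum_v(v-x)^2$, taken over the values in stratum $i$, cannot fall when an element is added. Since $n_i^2/(n_i-1)$ is increasing for $n_i\ge2$, the product $n_i\sigma_i=\sqrt{Q_in_i^2/(n_i-1)}$ is non-decreasing.

It follows that $w_i$ is non-decreasing. Indeed, if $n_i(t-1)<\ell$ then $w_i(t-1)=0$. Otherwise
\[
w_i(t)=\min\{n_i(t)\hat\sigma_i(t-1),\ n_i(t)\sigma_i(t)\},
\]
and both terms are at least $w_i(t-1)$. As all $n_i$ and $w_i$ are non-decreasing, so is $\tau$.

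While $n_i\le\ell$, the rate is $1$. Once $n_i\ge\ell$, the value $\hat\sigma_i$ is non-increasing, and so is
\[
a_i/n_i=\min\{1,\ (\ell+\alpha M)/n_i+\min(1,\hat\sigma_i/\tau)\}.\qedhere
\]
\end{proof}

The next lemma reduces the comparison with the offline optimum, including bounded strata, to an inequality in one variable.

\begin{lemma}
\label{lem:variance}
Suppose that
\begin{equation}
\label{eqn:cond}
\frac{\Delta^2y^2}{\alpha+y}+1+\beta-y\le(1+\beta+dy)^2\qquad\text{for all }y>0.
\end{equation}
Then $V(a)\le V^*$ at all times, on every stream with drift at most $\Delta$ after warm-up $\ell$.
\end{lemma}
\begin{proof}
Let $U=\{i\mid a_i<n_i\}$. Only these strata contribute to $V(a)$. For $i\in U$ we have $a_i=\ell+\alpha M+b_i$, so $b_i<n_i$ and $n_i>\ell$. The drift bound then gives $\hat\sigma_i\le\sigma_i\le\Delta\hat\sigma_i$. If $\tau=0$, then $b_i<n_i$ forces $\hat\sigma_i=0$, and so $V(a)=0$.

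Assume $\tau>0$. Dividing all values by $\tau$ leaves $a$ and $b$ unchanged and scales $V(a)$ and $V^*$ equally, so we may take $\tau=1$. For $i\in U$ we now have $b_i=w_i$, and hence $n_i\sigma_i=x_ib_i$ for some $x_i\in[1,\Delta]$. For $i\notin U$ put $x_i=1$. Define
\[
T=\sum_i x_ib_i,\qquad
F=\sum_{i\in U}\frac{x_i^2b_i^2}{a_i}+\sum_{i\notin U}b_i,\qquad
G=\sum_{i\in U}n_i\sigma_i^2+\sum_{i\notin U}b_i .
\]
Then $n^2V(a)=F-G$.

Let $s$ be any allocation that is feasible for $V^*$. For $i\notin U$, the inequalities $n_i\sigma_i\ge w_i\ge b_i$, $s_i\le n_i$ and $b_i\le n_i$ give
\[
n_i^2\sigma_i^2\left(\frac1{s_i}-\frac1{n_i}\right)\ge b_i^2\left(\frac1{s_i}-\frac1{n_i}\right)\ge\frac{b_i^2}{s_i}-b_i .
\]
By the Cauchy--Schwarz inequality,
\[
n^2V(s)\ge\sum_i\frac{x_i^2b_i^2}{s_i}-G\ge\frac{T^2}{M}-G .
\]
It remains to show that $F\le T^2/M$.

Fix $a$ and $b$, and view $\sqrt F-T/\sqrt M$ as a function of $x\in[1,\Delta]^U$. It is convex, because $\sqrt F$ is the Euclidean norm of an affine function of $x$ and $T$ is affine. So it is enough to consider $x\in\{1,\Delta\}^U$. Let $J=\{i\in U\mid x_i=\Delta\}$ and $y=\sum_{i\in J}b_i/M$. Since $\sum_ib_i=(1+\beta)M$, we have $T=(1+\beta+dy)M$.

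Each $i\notin J$ contributes at most $b_i$ to $F$. If $y=0$, this gives $F\le(1+\beta)M\le T^2/M$. If $y>0$, then for $i\in J$ we use $b_i\le yM$ and $a_i\ge\alpha M+b_i$ to get $b_i/a_i\le y/(\alpha+y)$. Therefore
\[
F\le M\left(\frac{\Delta^2y^2}{\alpha+y}+1+\beta-y\right)\le\frac{T^2}{M},
\]
by Inequality~\ref{eqn:cond}.
\end{proof}

\begin{lemma}
\label{lem:params}
For every $\Delta\ge1$ there are $\alpha,\beta\ge0$ that satisfy Inequality~\ref{eqn:cond} and have $1+\beta+r\alpha=\kappa(r,\Delta)$.
\end{lemma}
\begin{proof}
\emph{Case $\Delta\le r+1$.} Take $\alpha=0$ and $1+\beta=(\Delta+1)^2/(4\Delta)$. Put $v=1+\beta+dy$. Since $\Delta^2-1=(\Delta+1)d$, the left side of Inequality~\ref{eqn:cond} equals
\[
(\Delta+1)v-\Delta(1+\beta)=(\Delta+1)v-\frac{(\Delta+1)^2}4\le v^2 .
\]

\emph{Case $\Delta>r+1$.} Let $z=d/r>1$, and take
\[
\alpha=\frac{z^2(z-1)}{(1+z)^3},\qquad\beta=\frac{2dz}{(1+z)^3}.
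\]
Then $1+\beta+r\alpha=1+rz^2/(1+z)^2=\kappa$. Expanding both sides verifies the identity
\[
\left(\alpha+\frac{2zu}{(1+z)^3}\right)(1+u)^2-u^2=\frac{(u-z)^2(2zu+z-1)}{(1+z)^3},
\]
whose right side is nonnegative for $u\ge0$. Substituting $u=dy/\beta$ gives $d^2y^2/(\alpha+y)\le(\beta+dy)^2$. Now $\Delta^2=d^2+2d+1$ and $y^2/(\alpha+y)\le y$, so the left side of Inequality~\ref{eqn:cond} is at most
\[
(\beta+dy)^2+2dy+1+\beta\le(1+\beta+dy)^2.\qedhere
\]
\end{proof}

\section{Uniform Sampling under a Hard Memory Bound}
\label{sec:capped}
Suppose we are given rates $p_i(t)\in(0,1]$ that are determined by the first $t$ elements and are non-increasing in $t$, with $p_i(0)=1$. A \emph{Bernoulli step} at time $t$ keeps each held element of stratum $i$ with probability $p_i(t)/p_i(t-1)$. It also adds $e_t$ with probability $p_j(t)$, where $j$ is the stratum of $e_t$. All these choices are independent.

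Let $X_t$ be the set produced by Bernoulli steps from $X_0=\emptyset$. It contains each element of stratum $i$ independently with probability $p_i(t)$. So it is symmetric, but it can be large. We want to imitate it with at most $k$ elements, on streams of length at most $N$, where $k\le N$.

For a set $S\subseteq\{e_1,\ldots,e_t\}$ with size vector $s$, define
\[
D_t(S)=\Pr[\,|X_{t-1}|>k\text{ and }X_t=S\,],\qquad W_t(s)=\prod_i\binom{n_i(t)}{s_i}.
\]
Thus $D_t(S)$ is the probability of reaching $S$ directly from a set that does not fit in memory, and $W_t(s)$ counts the sets with size vector $s$.

\begin{lemma}
\label{lem:deficit}
$W_t(s)\,D_t(S)\le N\Pr[\,|X_{t-1}|>k\,]$.
\end{lemma}
\begin{proof}
The joint distribution of $X_{t-1}$ and $X_t$ is invariant under permutations of the elements that preserve strata and fix $e_t$. So $D_t$ is constant on the sets that have size vector $s$ and agree with $S$ on whether they contain $e_t$. If $e_t$ is in stratum $j$, these sets form a fraction $s_j/n_j$ or $(n_j-s_j)/n_j$ of all sets with size vector $s$. The fraction is positive, since $S$ is one of them, and so it is at least $1/N$. The sum of $D_t$ over these sets is at most $\Pr[|X_{t-1}|>k]$.
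\end{proof}

Let $C$ be the set of nonnegative integer vectors $(c_1,\ldots,c_r)$ with sum at most $k$. Note that $|C|\le(N+1)^r$. Algorithm~\ref{algo:capped} has three modes. The \emph{main} mode performs Bernoulli steps. The \emph{reserve} mode runs reservoirs with random capacities, so that every set of at most $k$ elements has some chance of being in memory. At a random time it may hand its set to the main mode, with exactly the probability needed to replace $D_t$. The \emph{idle} mode holds nothing.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\capped$(k,N,\eta)$}
\label{algo:capped}
$Z\gets\emptyset$. Start in reserve mode with probability $\eta$, and otherwise in main mode\;
Draw $c\in C$ and $t_0\in\{1,\ldots,N\}$ uniformly and independently\;
\For{each arriving element $e_t$}{
  \uIf{the mode is main}{
    Apply a Bernoulli step to $Z$\;
    \lIf{$|Z|>k$}{set $Z\gets\emptyset$ and become idle}
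  }
  \ElseIf{the mode is reserve}{
    Update $Z$ by reservoir sampling, with capacity $c_i$ for stratum $i$\;
    \If{$t=t_0$}{
      $\pi\gets0$\;
      \lIf{$Z$ has size vector $c$}{$\pi\gets\frac{1-\eta}{\eta}\,N\,|C|\,W_t(c)\,D_t(Z)$}
      With probability $\pi$, switch to main mode; otherwise set $Z\gets\emptyset$ and become idle\;
    }
  }
}
\end{algorithm}

\begin{theorem}
\label{thm:capped}
Let $0<\eta<1$ and $\theta=\eta/(N^2(N+1)^r)$. Suppose that $\Pr[|X_t|>k]\le\theta$ for all $t\le N$. Let $Z_t$ be the set held by \capped after step $t$. Then:
\begin{enumerate}
\item[(1)] $Z_t\subseteq Z_{t-1}\cup\{e_t\}$ and $|Z_t|\le k$ always;
\item[(2)] $Z_t$ is symmetric for every $t$;
\item[(3)] the processes can be coupled so that, with probability at least $1-2\eta$, $Z_t=X_t$ for all $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:deficit}, $\pi\le N^2|C|\theta/\eta\le1$, so the algorithm is well defined. Part (1) is immediate.

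For (2), we show by induction on $t$ that every $S\subseteq\{e_1,\ldots,e_t\}$ with $|S|\le k$ satisfies
\begin{equation}
\label{eqn:invariant}
\Pr[\text{main mode after step $t$, and }Z_t=S]=(1-\eta)\Pr[X_t=S].
\end{equation}
This holds for $t=0$. For $t\ge1$ the event can occur in two ways.

First, the algorithm may already be in main mode after step $t-1$. By induction, this contributes
\[
(1-\eta)\Pr[\,|X_{t-1}|\le k,\ X_t=S\,]=(1-\eta)\big(\Pr[X_t=S]-D_t(S)\big).
\]
Second, it may switch from reserve mode at step $t$. This requires that $t_0=t$, that $c$ is the size vector $s$ of $S$, and that the reservoirs hold $S$. Given $c=s$, the reservoirs hold a uniformly random set with size vector $s$. So this contributes
\[
\eta\cdot\frac1N\cdot\frac1{|C|}\cdot\frac1{W_t(s)}\cdot\frac{1-\eta}{\eta}N|C|W_t(s)D_t(S)=(1-\eta)D_t(S).
\]
The two contributions add up to Equation~\ref{eqn:invariant}.

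The algorithm is in reserve mode after step $t$ exactly when it started there and $t_0>t$. This event is independent of $c$ and of the reservoirs' random choices, so $Z_t$ is symmetric conditional on it. The idle mode contributes only to the empty set, which is the only set with size vector zero. Summing over the three modes shows that $\Pr[Z_t=S]$ depends only on the size vector of $S$.

For (3), use the same Bernoulli steps in both processes. They agree throughout unless the algorithm starts in reserve mode or some $|X_t|$ exceeds $k$. This has probability at most $\eta+N\theta\le2\eta$.
\end{proof}

The value $D_t(Z)$ is needed at most once, and only in runs that start in reserve mode. It depends only on the current counts and the last two rate vectors. Let $m_i$ be the number of elements of stratum $i$ outside $Z\cup\{e_t\}$. Then
\[
D_t(Z)=\Pr[X_t=Z]\cdot\Pr\Big[\,|Z\setminus\{e_t\}|+\sum_iY_i>k\Big],
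\qquad
Y_i\sim\mathrm{Bin}\Big(m_i,\frac{p_i(t-1)-p_i(t)}{1-p_i(t)}\Big),
\]
where the $Y_i$ are independent and $Y_i=0$ if $p_i(t)=1$. Convolving these distributions, truncated at $k$, takes $O(rk^2+r\log N)$ arithmetic operations and a workspace of $O(k+r)$ numbers.

\section{Streaming SRS}
\label{sec:streaming}

\subsection{Lower Bounds for Arbitrary Streams}
We start with the behavior of the offline optimum in the presence of one very large value.

\begin{lemma}
\label{lem:outlier}
Suppose stratum $j$ has $L\ge\max(M,2)$ elements. Let the value $v$ of one of them tend to infinity, with all other values in the data set fixed. Then
\[
\limsup_{v\to\infty}\frac{n^2V^*}{\sigma_j^2}\le L^2\left(\frac1M-\frac1L\right).
\]
\end{lemma}
\begin{proof}
For small $\gamma>0$, give $\gamma$ to each other nonempty stratum and $M-(r-1)\gamma$ to stratum $j$. The terms of the other strata in Equation~\ref{eqn:var} stay fixed while $\sigma_j\to\infty$. So the limit superior is at most $L^2\big(1/(M-(r-1)\gamma)-1/L\big)$. Let $\gamma\to0$.
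\end{proof}

\begin{theorem}
\label{thm:unbounded}
Let $M\ge3$ be an integer, let $m=r(M-1)$, and let $\rho\ge1$ be arbitrary. Consider any streaming SRS algorithm with memory $K<m$.
\begin{enumerate}
\item[(1)] There is a stream of $m+1$ elements at whose end $\Pr[V>\rho V^*]\ge1-K/m$.
\item[(2)] There is a data set of $m+1$ elements such that, after they arrive in uniformly random order, $\Pr[V>\rho V^*]\ge\frac12(1-K/m)^2$.
\end{enumerate}
In both cases $V^*>0$ and every stratum is abundant. Conversely, there is an algorithm with memory $rM$ that has $V\le V^*$ at all times on every stream.
\end{theorem}
\begin{proof}
Take $m$ \emph{base} elements, $M-1$ in each stratum, with distinct values. Add one \emph{outlier} of value $v$ to a stratum $j$ chosen below. For (1), the base elements arrive in a fixed order and the outlier comes last. For (2), the order is uniformly random.

Let $u$ be the number of elements that precede the outlier. In both cases, the joint distribution of $u$, the first $u$ elements and $H_u$ does not depend on $j$ or $v$. Call a stratum \emph{damaged} if one of its elements is among the first $u$ but is not in $H_u$. At least $(u-K)_+$ of the first $u$ elements are not in $H_u$, and each stratum accounts for at most $M-1$ of them. Averaging over the $r$ strata, we can fix a stratum $j$ that is damaged with probability at least $\E[(u-K)_+]/m$.

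In case (1), $u=m$, and this bound is $1-K/m$. In case (2), $u$ is uniform on $\{0,\ldots,m\}$, and the bound is
\[
\frac{(m-K)(m-K+1)}{2m(m+1)}\ge\frac12\left(1-\frac Km\right)^2 .
\]

At the end of the stream, $n_j=M$. If stratum $j$ is damaged, then $s_j\le M-1$, and so
\[
\frac{n^2V}{\sigma_j^2}\ge M^2\left(\frac1{M-1}-\frac1M\right)>1 .
\]
By Lemma~\ref{lem:outlier} with $L=M$, we have $n^2V^*/\sigma_j^2<1/\rho$ for all large $v$. For such $v$, damage to stratum $j$ implies $V>\rho V^*$.

All $\sigma_i$ are positive and $n>M$, so $V^*>0$. Stratum $j$ is abundant because $n_j=M$. The other strata are abundant for large $v$, because their Neyman shares tend to zero.

For the converse, keep an independent reservoir of capacity $M$ in each stratum. Its size $\min(n_i,M)$ is at least what any feasible offline allocation gives to stratum $i$.
\end{proof}

The proof exploits the fact that an offline algorithm can store the important stratum in full, which removes its variance altogether. A streaming algorithm that has lost even one element of that stratum cannot do so. At equal memory, $K=M$, the probability in (1) is at least $1-2/r$.

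The result does not depend on fractional allocations. Suppose the benchmark must use integers $s_i\ge1$, and let $M'=M-r+1\ge3$. Build the data set with $M'$ in place of $M$. The benchmark can store stratum $j$ in full and one element of each other stratum, so the same proof gives an unbounded ratio for all $K<r(M-r)$.

The ratio becomes finite when no stratum fits in memory. For an integer $L>M$, call a stream \emph{$L$-large} if at its end $V^*>0$ and all $r$ strata have at least $L$ elements. Let $\rho_L$ be the infimum, over streaming SRS algorithms with memory $M$, of the supremum of $\E[V]/V^*$ over $L$-large streams.

\begin{theorem}
\label{thm:large}
For integers $L>M\ge r$,
\[
\rho_L\ge\frac{r(L-1)-M}{L-M},\qquad\text{and, if $r$ divides $M$,}\qquad\rho_L\le\frac{rL-M}{L-M}.
\]
\end{theorem}
\begin{proof}
Start with $L-1$ elements of distinct values in each stratum. At this point some stratum $j$ has at most $M/r$ elements in memory in expectation. Now add one element to each stratum, giving the one in stratum $j$ the value $v$. The stream is $L$-large.

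By symmetry, each element of stratum $j$ is in the final sample with probability $\E[s_j]/L$. Any of the first $L-1$ that is in the final sample was in memory before the additions. Hence $(L-1)\E[s_j]/L\le M/r$. By Jensen's inequality,
\[
\frac{n^2\,\E[V]}{\sigma_j^2}\ge L^2\left(\frac{r(L-1)}{ML}-\frac1L\right).
\]
Letting $v\to\infty$ and applying Lemma~\ref{lem:outlier} gives the lower bound.

For the upper bound, use reservoirs of capacity $M/r$. An offline allocation gives at most $M$ to stratum $i$. So the algorithm's $i$th term in Equation~\ref{eqn:var} is at most the offline term multiplied by
\[
\frac{r/M-1/n_i}{1/M-1/n_i}=r+\frac{(r-1)M}{n_i-M}\le\frac{rL-M}{L-M}.\qedhere
\]
\end{proof}

\subsection{A Lower Bound under Bounded Drift}
The streams above have very large drift. For drift at most $\Delta$, the adversary can still hide which stratum will grow. For an integer $q$ with $2\le q\le r$, define
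\[
\kappa_q=\frac{q(\Delta^2-1+q)}{(d+q)^2}=1+\frac{(q-1)d^2}{(d+q)^2}.
\]

\begin{theorem}
\label{thm:drift-lb}
Let $\Delta\ge1$, $\rho\ge1$, $0\le\delta<1$ and $L>M$. Suppose a streaming SRS algorithm with memory $K$ has $\Pr[V\le\rho V^*]\ge1-\delta$ at the end of every $L$-large stream with drift at most $\Delta$ after warm-up~$2$. Then, for every $2\le q\le r$,
\[
\rho\,(K+q)\ge(1-\delta)\,\kappa_q\,M .
\]
\end{theorem}
\begin{proof}
Choose an integer $m\ge L$, with $m>1/d$ if $\Delta>1$. We use $q$ streams with a common prefix. In the prefix, each of the strata $1,\ldots,q$ receives the $m$ values $\gamma,-\gamma,0,\ldots,0$ in this order, and every other stratum receives $m$ zeros. After $u\ge2$ of its elements, each of the first $q$ strata has standard deviation $\gamma\sqrt{2/(u-1)}$, which decreases with $u$. Choose $\gamma>0$ so that $m\sigma_i=1$ for $i\le q$ at the end of the prefix.

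If $\Delta>1$, stream $j\in\{1,\ldots,q\}$ consists of the prefix and one more element in stratum $j$, whose value makes $n_j\sigma_j=\Delta$. Such a value exists: the product is continuous and unbounded in the value, and at value $0$ it is at most $(m+1)/m<\Delta$. The new standard deviation is $\Delta/(m+1)$, while all earlier ones after the warm-up were at least $1/m$. So the drift is at most $\Delta$. If $\Delta=1$, let stream $j$ be the prefix itself.

At the end of stream $j$, put $\xi=\sum_in_i\sigma_i^2$. Neyman allocation is feasible because $m\ge M$, with the shares of the constant strata tending to zero. Hence $n^2V^*+\xi\le(d+q)^2/M$. Also $V^*>0$, because $qm>M$. Since $\rho\ge1$, the event $V\le\rho V^*$ implies $n^2V+\xi\le\rho(d+q)^2/M$.

For $i\le q$, let $g_i$ be one more than the number of elements of stratum $i$ held at the end of the prefix. Then $\sum_{i\le q}g_i\le K+q$, and $s_i\le g_i$ on each of the $q$ streams. So on stream $j$, the event $V\le\rho V^*$ implies
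\begin{equation}
\label{eqn:good}
\frac{\Delta^2-1}{g_j}+\sum_{i=1}^q\frac1{g_i}\le\frac{\rho(d+q)^2}{M}.
\end{equation}
Let $J$ be the set of $j\le q$ that satisfy Inequality~\ref{eqn:good}. It is determined by the run on the prefix, and the hypothesis gives $\E|J|\ge(1-\delta)q$. Fix an outcome with $|J|\ge(1-\delta)q$. Average Inequality~\ref{eqn:good} over $j\in J$, and apply the Cauchy--Schwarz inequality to both sums of reciprocals. This gives
\[
\frac{\rho(d+q)^2}{M}\ge\frac{(\Delta^2-1)|J|+q^2}{K+q}\ge(1-\delta)\frac{q(\Delta^2-1+q)}{K+q}.\qedhere
\]
\end{proof}

\begin{observation}
\label{ob:gap}
For all $r\ge2$ and $\Delta\ge1$, some $q$ has $\kappa_q>\kappa(r,\Delta)-1$. If $\Delta$ is an integer less than $r$, then $\kappa_{\Delta+1}=\kappa(r,\Delta)$.
\end{observation}
\begin{proof}
If $\Delta>r+1$, then $\kappa-\kappa_r=d^2/(d+r)^2<1$. Otherwise take $q=\min(r,\lfloor\Delta\rfloor+1)$, so that $0\le\Delta-q+1\le2$. Then
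\[
\kappa-\kappa_q=\frac{d^2(\Delta-q+1)^2}{4\Delta(d+q)^2}<\frac1\Delta ,
\]
and the difference vanishes when $q=\Delta+1$.
\end{proof}

\subsection{\runmin: Streaming SRS with the Offline Variance}
\runmin samples at slightly higher rates than those of Section~\ref{sec:alloc}, so that every stratum reaches its target with high probability. We use the following form of the Chernoff bound.

\begin{lemma}
\label{lem:chernoff}
Let $Y$ be a sum of independent $0/1$ variables, and let $0<\eps\le1$ and $a,h\ge0$. If $\E Y\le a$, then $\Pr[Y\ge(1+\eps)a+h]\le e^{-\eps h/2}$. If $\E Y\ge(1+\eps)a+h$, then $\Pr[Y\le a]\le e^{-\eps h/2}$.
\end{lemma}
\begin{proof}
We have $\E[(1+\eps)^Y]\le e^{\eps\E Y}$ and $\E[(1+\eps)^{-Y}]\le e^{-\eps\E Y/(1+\eps)}$. Apply Markov's inequality to each, and use $\eps/2\le\eps/(1+\eps)\le\ln(1+\eps)\le\eps$.
\end{proof}

Given $\eps,\delta\in(0,1)$, set $\eps_0=\eps/3$ and $\eta=\delta/3$. Take $\alpha,\beta$ from Lemma~\ref{lem:params} and $\theta$ from Theorem~\ref{thm:capped}, and put
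\[
h=\frac2{\eps_0}\ln\frac{rN}{\eta},\qquad
\mu=(1+\eps_0)(\kappa M+r\ell)+rh,\qquad
k=\min\left\{N,\left\lceil(1+\eps_0)\mu+\frac2{\eps_0}\ln\frac1\theta\right\rceil\right\}.
\]
Algorithm~\ref{algo:runmin} runs \capped$(k,N,\eta)$ together with one independent single-element reservoir per stratum. These reservoirs keep the estimate defined and unbiased in every mode.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\runmin: processing an element $e_t$ of stratum $j$}
\label{algo:runmin}
Update $n_j$, $\sigma_j$ and $\hat\sigma_j$\;
Compute the targets $a_i$ by Algorithm~\ref{algo:alloc}\;
$p_i(t)\gets\min\{1,\ ((1+\eps_0)a_i+h)/n_i\}$ for nonempty strata, and $p_i(t)\gets1$ for empty ones\;
Perform step $t$ of \capped with these rates, obtaining $Z_t$\;
Update the single-element reservoir of stratum $j$\;
\Return{$S_t$, the union of $Z_t$ and the single-element reservoirs}
\end{algorithm}

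\begin{theorem}
\label{thm:runmin}
Let $M>0$, $\Delta\ge1$, $\ell\ge2$, $N\ge r$ and $\eps,\delta\in(0,1)$. On every stream of at most $N$ elements, \runmin is a streaming SRS algorithm with memory
\[
K\le(1+\eps)\,\kappa(r,\Delta)\,M+O\!\left(r\ell+\frac r\eps\log\frac N\delta\right),
\]
and its sample meets every nonempty stratum. If the stream has drift at most $\Delta$ after warm-up $\ell$, then with probability at least $1-\delta$ we have $V\le V^*$ at all times simultaneously.
\end{theorem}
\begin{proof}
The rates are positive, and they are non-increasing by Lemma~\ref{lem:monotone}. By Inequality~\ref{eqn:total} and Lemma~\ref{lem:params}, $\E|X_t|=\sum_in_ip_i\le\mu$. Hence $\Pr[|X_t|>k]\le\theta$: this is trivial if $k=N$, and follows from Lemma~\ref{lem:chernoff} otherwise. So Theorem~\ref{thm:capped} applies.

A random set is symmetric exactly when its distribution is invariant under permutations within strata. A union of independent symmetric sets is therefore symmetric, and so is $S_t$. We may take $H_t=S_t$ in Definition~\ref{def:alg}. The memory is at most $k+r$, which has the stated form because $(1+\eps_0)^2\le1+\eps$.

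Fix a time $t$ and a stratum $i$. If $p_i(t)=1$, then $X_t$ contains all $n_i\ge a_i$ elements of the stratum. Otherwise it contains $(1+\eps_0)a_i+h$ of them in expectation. By Lemma~\ref{lem:chernoff}, it then contains fewer than $a_i$ with probability at most $\eta/(rN)$. A union bound and Theorem~\ref{thm:capped}(3) show that, with probability at least $1-3\eta=1-\delta$, we have $s_i(t)\ge a_i(t)$ for all $i$ and $t$. On this event $V(s)\le V(a)$, and $V(a)\le V^*$ by Lemmas~\ref{lem:variance} and~\ref{lem:params}.
\end{proof}

For fixed $\Delta$ and $L=M+1$, the streams in Theorem~\ref{thm:drift-lb} have length $O(rM)$. Taking $\rho=1$ there and letting $\eps,\delta\to0$, we see that the leading coefficient in Theorem~\ref{thm:runmin} is optimal for integer $\Delta<r$. It is within an additive $1$ of optimal for every $\Delta$.

The drift need not be known in advance. The choice $\alpha=0$, $1+\beta=(\Delta+1)^2/(4\Delta)$ satisfies Inequality~\ref{eqn:cond} for every $\Delta$, and with it the algorithm depends on $M$ and $\Delta$ only through $B=(1+\beta)M$. A single run with a given $B$ thus matches the offline optimum for the budget $4\Delta B/(\Delta+1)^2$, where $\Delta$ is the drift of the prefix seen so far.

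We can also state the guarantee at equal memory. The factor $r$ in Theorem~\ref{thm:large} is then replaced by $(1+\eps)\kappa$.

\begin{corollary}
\label{cor:equal}
There is an absolute constant $A$ such that the following holds whenever
\[
M\ge A\big(r\ell/\eps+r\eps^{-2}\log(N/\delta)\big).
\]
There is a streaming SRS algorithm with memory $M$, for streams of length at most $N$, with this guarantee. If the drift is at most $\Delta$ after warm-up $\ell$, then with probability at least $1-\delta$,
\[
V\le\frac{(1+\eps)\kappa L-M}{L-M}\,V^*
\]
at all times when every nonempty stratum has at least $L>M$ elements.
\end{corollary}
\begin{proof}
Let $\lambda=(1+\eps)\kappa$. Run \runmin with budget $M/\lambda$ and accuracy $\eps/3$. The leading term of its memory is at most $(1-\eps/3)M$, and the remaining term is at most $\eps M/3$ for large $A$.

If $s$ is feasible for the budget $M$, then $s/\lambda$ is feasible for $M/\lambda$. So $V\le V(s/\lambda)$ on the event in Theorem~\ref{thm:runmin}. Since $s_i/n_i\le M/L$, each term of $V(s/\lambda)$ is at most $(\lambda-M/L)/(1-M/L)$ times the corresponding term of $V(s)$. Take the infimum over $s$.
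\end{proof}

Finally, suppose the values in each stratum are independent draws from a fixed distribution of finite variance, and the strata are interleaved arbitrarily. By the strong law of large numbers, the standard deviation of each stratum converges almost surely as the stratum grows. Its limit is positive unless the stratum is constant. So for every $\Delta>1$ and $\delta>0$ there is a warm-up $\ell$, depending on the distributions, after which the drift is at most $\Delta$ with probability at least $1-\delta$. Since $\kappa\to1$ as $\Delta\to1$, the coefficient of $M$ in Theorem~\ref{thm:runmin} can be made arbitrarily close to $1$ on such data.

\section{Conclusions}
In the worst case, streaming SRS has no finite variance guarantee until it is given almost $r$ times the offline memory. At equal memory, the factor $r$ describes only the limit of very large strata. The loss is governed by the growth of the standard deviations. When this growth is at most $\Delta$, the price is a factor $\Theta(\min(r,\Delta))$ in memory, and for integer $\Delta<r$ it is asymptotically $(\Delta+1)^2/(4\Delta)$. \runmin attains these bounds with exactly uniform samples and a hard memory limit.

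Three questions remain: (1)~closing the additive gap of less than $1$ for the other values of $\Delta$; (2)~removing the need for a bound $N$ on the stream length; and (3)~comparing \runmin with \svoila on real data, which we have not done.

\end{document}
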